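\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\G}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\E}{{\cal E}}
\newcommand{\W}{{\cal W}}
\newcommand{\LL}{{\cal L}}
\newcommand{\NN}{{\cal N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\begin{document}
\title{Topology Estimation in Loopy Power Grids:\\ Exact Recovery at Every Level of Meter Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monitoring and control of a power grid presuppose a correct list of the lines in service. The covariance of nodal voltages is known to reveal this list when the grid has no three-node cycles and the meters are exact or nearly exact. This article removes both restrictions for the linear coupled power flow model. Each meter may add isotropic phasor noise whose variance is unknown, specific to that meter, and arbitrarily large. The grid may have any loopy topology, subject to a mild condition at the reference bus. We prove that, for almost all line admittances and injection covariances, the true grid is the unique grid with fewest lines that fits the measured covariance. The noise variances are determined too, as are the admittances up to one common factor. Isotropy can be dropped on any set of buses that passes a combinatorial test. For a class that includes radial grids, grids with long cycles and the IEEE $14$-bus topology, a cubic-time algorithm removes isotropic noise exactly and returns the grid. An example shows that, once noise is present, exceptional parameter values exist even for grids without triangles.
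\end{abstract}

\section{Introduction}
The operational topology of a power grid is the graph formed by its buses and by the lines whose switches are closed. State estimation, fault location and dispatch all depend on this graph, but switch statuses are often not reported. Voltage phasors at the buses are easier to obtain. Ambient changes in load make them fluctuate, and the correlations between the fluctuations carry information about the lines. These fluctuations are small, however, and can be comparable to the errors of the meters. We ask whether the topology can still be recovered exactly when nothing is known about the size of those errors.

\subsection{Prior Work}
Signs in the inverse covariance matrix of voltages are used in \cite{bolognani} to learn radial grids with a constant $r/x$ ratio. Deka, Talukdar, Chertkov and Salapaka \cite{source} prove that such a sign rule recovers every grid without triangles from exact voltages, with no knowledge of impedances or injection statistics. For grids with triangles they give sufficient inequalities on the parameters. The journal version \cite{journal} adds meter noise as a perturbation and retains the guarantee below an explicit noise bound. The method of \cite{under}, which allows buses without injection, likewise requires the absence of triangles and a large signal-to-noise ratio.

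Other approaches use more information. The estimator of \cite{rayas} allows triangles but is given the injection covariance. Errors-in-variables methods \cite{brouillon,rin} allow noise but measure currents as well as voltages. A survey is given in \cite{tutorial}. For Gaussian graphical models without power flow structure, unknown independent noise leaves the graph identifiable only up to an equivalence class \cite{katiyar,zahin}. The related question of separating a diagonal matrix from a generic covariance of low rank is classical in factor analysis \cite{bekker}. In our setting the noise-free covariance has full rank.

We borrow three ideas. The pseudo-covariance of a complex signal is unaffected by isotropic noise \cite{schreier}. Without noise, the covariance and pseudo-covariance together separate non-circular sources \cite{delathauwer,eriksson}, and this is the last step of our algorithm. Comparing a generic configuration with an arbitrary competitor through algebraic dimension is a technique from rigidity theory \cite{connelly,gortler}.

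\subsection{Contribution}
Our main result, Theorem \ref{main}, guarantees exact recovery with no bound on the noise and no restriction on cycle lengths. It uses the same data as the linear coupled version of the sign rule in \cite{source,journal}. It holds for almost all admittances and injection covariances, simultaneously for all noise variances, and the competing grid may have arbitrary parameters. The sign rule needs no exceptional set of parameters, but Theorem \ref{limit} shows that such a set is unavoidable with noise.

For general grids, the resulting estimator is consistent but searches over all topologies. Theorem \ref{algthm} gives a polynomial-time algorithm for a large class of grids, valid for all admittances. This class contains the IEEE $14$-bus topology, on which the simulations in \cite{source} retain errors even without noise.

Section \ref{sec:model} introduces the model, and Section \ref{sec:moments} describes the second moments of the measurements. Section \ref{sec:general} proves the main theorem. Section \ref{sec:alg} presents the algorithm. Section \ref{sec:examples} contains two examples, and Section \ref{sec:conclusion} concludes.

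\section{Power Grid: Structure, Power Flows and Meters}
\label{sec:model}
\textbf{Structure}: The grid is a connected graph $\G$ with buses $0,1,\dots,N$ and line set $\E$. Bus $0$ is the reference, and $\HH$ is the graph left after deleting it. We write $\NN[k]$ for bus $k$ together with its neighbors in $\HH$. A bus is \emph{pendant} if it has degree one in $\HH$. A non-reference bus is a \emph{leaf} if it has degree one in $\G$, and is \emph{inner} otherwise.

\textbf{Assumption $1$}: $\HH$ is connected and $N\ge4$. The neighbors of the reference can be ordered as $r_1,r_2,\dots$ so that each $\NN[r_t]$ contains a bus outside $\bigcup_{s<t}\NN[r_s]$.

Components of $\HH$ do not interact, so the first part says that we study one of them. The second part holds whenever the reference lies on no triangle, since $r_t$ is then itself the required bus. Every connected graph on at least four buses can occur as $\HH$.

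\textbf{Linear Coupled Power Flow (LC-PF) model} \cite{source}: Line $(ij)$ has admittance $y_{ij}=g_{ij}-\im\beta_{ij}\neq0$ with $g_{ij},\beta_{ij}\ge0$. Let $\hat Y$ be the Laplacian of $\G$ with these weights and with column $0$ deleted. Deleting row $0$ as well gives a symmetric $N\times N$ matrix $Y$. Collect the fluctuations of voltage magnitude and phase in $u=v+\im\theta$, and those of active and reactive injection in $w=p-\im q$. The model is
\begin{equation}
w=Yu .
\end{equation}
The real part of $e^{\im\pi/4}x^*Yx$ is positive for $x\ne0$, so $Z=Y^{-1}$ exists. We write $Y_k,Z_k$ for the $k$th columns and $e_k$ for the coordinate vectors. All admittances lie in one quadrant, so
\begin{equation}
|Y_{kk}|\ge|Y_{jk}|\quad\text{for }j\neq k,\label{dom}
\end{equation}
with equality only if $k$ is a leaf attached to $j$.

\textbf{Assumption $2$}: The injections $w_k$ have zero mean and are uncorrelated across buses.

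The covariance of $(p_k,q_k)$ is described by $a_k=\mathbb{E}|w_k|^2$ and $b_k=\mathbb{E}w_k^2$, with $a_k>|b_k|$. Put $A=\diag(a)$ and $B=\diag(b)$. The injections need not be Gaussian.

\textbf{Assumption $3$}: The meter at bus $k$ reports $\tilde u_k=u_k+n_k$. The errors $n_k$ have zero mean and are uncorrelated with each other and with the injections. Outside a given set $\W$ of buses they are isotropic, that is, $\mathbb{E}n_k^2=0$.

The numbers $\nu_k=\mathbb{E}|n_k|^2$ and $\eta_k=\mathbb{E}n_k^2$ are unknown and unbounded. An isotropic error has uncorrelated components of equal variance in per-unit magnitude and in phase. On $\W$, which may be empty, the $2\times2$ error covariances are arbitrary.

\section{Second Moments of Noisy Voltages}
\label{sec:moments}
Knowing the covariance of the measured magnitudes and phases is the same as knowing the two matrices
\begin{align}
C&=\mathbb{E}\,\tilde u\tilde u^*=ZA\bar Z+\diag(\nu),\label{C}\\
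P&=\mathbb{E}\,\tilde u\tilde u^T=ZBZ+\diag(\eta).\label{P}
\end{align}
The off-diagonal entries of $C$ and $P$, and the entries $P_{kk}$ with $k\notin\W$, do not involve the noise. We call them \emph{clean}. For any complex $c\neq0$, both matrices are unchanged by
\begin{equation}
(Y,A,B)\mapsto(cY,|c|^2A,c^2B).\label{scale}
\end{equation}
Admittances can therefore be found at best up to a common factor.

Call buses $i,j\in\{0,\dots,N\}$ \emph{close} if some non-reference bus is equal or adjacent to each of them. When all $b_k\neq0$, define $J=\hat YB^{-1}\hat Y^T$. This is $(ZBZ)^{-1}$ bordered by a row and a column that make all row and column sums zero. The next theorem shows that pairs which are not close give linear equations in the noise alone.

\begin{theorem}\label{support}
If $i,j$ are not close, then $J_{ij}=0$ and
\begin{equation}
\sum_{k,l=1}^NJ_{ik}C_{kl}\bar J_{lj}=\sum_{k=1}^NJ_{ik}\bar J_{kj}\,\nu_k .\label{peel}
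\end{equation}
For any fixed admittances and almost all $b$, $J_{ij}\ne0$ for every close pair.
\end{theorem}
\begin{proof}
We have $J_{ij}=\sum_k\hat Y_{ik}\hat Y_{jk}/b_k$. This linear form in the $1/b_k$ has a non-zero coefficient exactly when $i,j$ are close. The term $ZA\bar Z$ of $C$ contributes $\sum_k\hat Y_{ik}\overline{\hat Y_{jk}}\,a_k/|b_k|^2$ to the left side of (\ref{peel}). That sum also vanishes when $i,j$ are not close.
\end{proof}

A set of non-reference buses is \emph{resolvable} if it can be listed so that every member $k$ has a \emph{witness}: a pair $i,j$ that is not close, such that $k$ is close to both and no later member is close to both. The empty set is resolvable.

\section{Topology Identification in General Grids}
\label{sec:general}
We call the parameters \emph{generic} if the $a_k$ and the real and imaginary parts of the $y_{ij}$ and $b_k$ are algebraically independent over $\Q$. This excludes a countable union of algebraic hypersurfaces, which has measure zero. It places no condition on the noise.

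Throughout this section, Assumptions $1$--$3$ hold, the parameters are generic, and $\W$ is a resolvable set of non-pendant buses. The numbers $y,\bar y,b,\bar b,a$ are then algebraically independent. Let $\F\subset\mathbb{C}$ be the algebraic closure of $\Q(y,b)$. We use two consequences:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The numbers $\bar y_{ij}$ are algebraically independent over $\F$.
\item A non-constant rational function over $\Q$ takes a non-real value at $(y,b)$.
\end{enumerate}

The proof has three steps. First, $P$ forces the admittances of a competing grid to lie in $\F$, so they cannot depend on $a$. Second, we classify the rank-one matrices in a linear space that such a competitor must share with the true grid. Third, we use this classification to match the two grids.

\subsection{Information in the Pseudo-Covariance}
The following theorem says that the clean entries of $P$ lose no degree of freedom in $(y,b)$ apart from the scale (\ref{scale}).

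\begin{theorem}\label{rank}
The clean entries of $P$ generate a field of transcendence degree $|\E|+N-1$ over $\Q$.
\end{theorem}
\begin{proof}
The transcendence degree equals the rank of the differential of the clean entries with respect to $(y,b)$. We show that its kernel is the line tangent to (\ref{scale}).

Along a kernel direction, the derivative of $ZBZ$ is $\diag(\gamma)$ with $\gamma$ supported on $\W$. The derivative of $J_{ij}$ is then $-\sum_kJ_{ik}\gamma_kJ_{kj}$. It vanishes if $i,j$ are not close. By Theorem \ref{support}, applying this to the witnesses in order gives $\gamma=0$.

It remains to study the map $(y,d)\mapsto YDY$, where $D=\diag(d)=B^{-1}$. Rank is maximal at generic points, so it suffices to find one point where this map has a one-dimensional kernel. Take a spanning tree of $\HH$, add the line $(0r_1)$, and root the result at $0$. Let $\pi(k)$ be the parent and $h(k)$ the depth of bus $k$. For small $\epsilon>0$, give line $(k\,\pi(k))$ the weight $\epsilon^{h(k)}$. Give the other lines of $\HH$ the weight $\epsilon^{N+1}$, and the other lines at the reference the weight $0$. Put $d_k=k\,\epsilon^{-h(k)}$. Then $Y$ is real and positive definite, and $Y\one=\epsilon e_{r_1}$.

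A kernel direction $(\dot Y,\dot D)$ satisfies
\begin{equation}
\dot YDY+YD\dot Y+Y\dot DY=0.\label{ker}
\end{equation}
After subtracting a multiple of the scale direction $(Y,-2D)$, we have $\dot Y\one=\sum_{t\ge2}c_te_{r_t}$. We must show that the direction is now zero. Applying (\ref{ker}) to $\one$ shows that $\sum_{t\ge2}c_td_{r_t}Y_{r_t}$ is supported on $\NN[r_1]$. The support of $Y_{r_t}$ is exactly $\NN[r_t]$. Assumption $1$ therefore gives $c_t=0$ for each $t$, in decreasing order of $t$. Hence $\dot Y\one=0$.

Put $F=Z\dot YZ$ and $Q=DY$. Then $F$ is symmetric, $Fe_{r_1}=0$, and for every $\lambda$, Eq.~(\ref{ker}) reads
\begin{equation}
(Q+\lambda I)F+F(Q^T-\lambda I)=-\dot D.\label{lyap}
\end{equation}
Multiply by $e_{r_1}^T(Q+\lambda I)^{-1}$ on the left and by $(Q^T-\lambda I)^{-1}e_{r_1}$ on the right. The left side vanishes. With $\phi(\lambda)=(Q+\lambda I)^{-1}e_{r_1}$, and using $DQ^T=QD$, we obtain
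\begin{equation}
\sum_k\dot d_k\,d_k^{-2}\,\phi_k(\lambda)\phi_k(-\lambda)=0.\label{spectra}
\end{equation}

As $\epsilon\to0$, row $k$ of $Q$ tends to $k(e_k-e_{\pi(k)})^T$, where $e_0=0$. Thus
\[
\phi_k(\lambda)\phi_k(-\lambda)\to\frac1{r_1^2}\prod_{l}\frac{l^2}{l^2-\lambda^2},
\]
with $l$ running over $k$ and its non-reference ancestors. These $N$ limits are linearly independent: in a non-trivial combination, a deepest $k$ with non-zero coefficient is the only source of a pole at $\lambda=k$. Independence is certified by the values at $N$ points, so it persists for small $\epsilon$. Eq.~(\ref{spectra}) then gives $\dot D=0$. The eigenvalues of $Q$ are positive, so (\ref{lyap}) gives $F=0$, and hence $\dot Y=0$.
\end{proof}

\subsection{Separating Injections from Noise}
By (\ref{C}), the matrix $YC\bar Y$ belongs to the complex linear space
\[
\LL=\spn\{e_ke_k^T,\ Y_kY_k^*:\ 1\le k\le N\}.
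\]
Its elements are the matrices $\Lambda+Y\Delta\bar Y$ with $\Lambda=\diag(\lambda)$ and $\Delta=\diag(\delta)$. We study it by replacing $\bar Y$ with a simpler matrix while keeping $Y$ fixed.

\textbf{Tree substitution}: Take a spanning tree of $\G$ rooted at $0$, with parent map $\pi$. Alternatively, take a spanning tree of $\HH$ rooted at one of its lines $(jr)$, with $\pi(j)=r$, $\pi(r)=j$ and both ends at depth zero. In either case let $T$ have rows $(e_k-e_{\pi(k)})^T$.

Consider a homogeneous linear system in which $\bar Y$ appears only through $\Delta\bar Y$, with $\Delta$ unknown, and all other coefficients lie in $\F$. \emph{If it has a non-zero solution, then so does the system with $T$ in place of $\bar Y$.} Indeed, by (G1), minors that vanish at $\bar y$ vanish for all weights on $\E$. Give line $(k\,\pi(k))$ the weight $\epsilon^{h(k)}$, where $h$ is the depth, and give all other lines the weight $0$. Dividing row $k$ by $\epsilon^{h(k)}$ only rescales $\delta_k$. The resulting matrix tends to $T$ as $\epsilon\to0$, and rank deficiency survives the limit.

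\begin{theorem}\label{linear}
Let $\Delta$ be a complex diagonal matrix.\\
(a) If $Y\Delta\bar Y$ is diagonal, then $\Delta=0$. Hence $\dim\LL=2N$.\\
(b) If $Y\Delta Y$ is diagonal, then $\Delta=0$.\\
(c) If the off-diagonal entries of $Y\Delta\bar Y$ vanish outside row and column $j$, then $\delta$ is supported on the pendant buses in $\NN[j]$.
\end{theorem}
\begin{proof}
For either kind of tree, column $l$ of $Y\Delta T$ is
\begin{equation}
\delta_lY_l-\sum_{k:\,\pi(k)=l}\delta_kY_k.\label{column}
\end{equation}

(a) Suppose $\Delta\ne0$ and substitute a tree rooted at $0$. In the resulting non-zero solution, take a deepest $l$ with $\delta_l\neq0$. By (\ref{column}), $Y_l$ is a multiple of $e_l$. This is impossible because $\HH$ is connected.

(b) By genericity it suffices to check this for one choice of weights. Use weight $1$ on a spanning tree of $\HH$ and $0$ elsewhere. If $k$ has two tree neighbors $i,l$, entry $(i,l)$ equals $\delta_k$, so $\delta_k=0$. If $k$ has a single tree neighbor $l$, entry $(k,l)$ now equals $-\delta_k$.

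(c) Pendant buses in $\NN[j]$ contribute nothing to the entries in question. Set their $\delta_k$ to zero and suppose that a non-zero solution remains. Let $r$ be a neighbor of $j$ of largest degree in $\HH$, and substitute a tree rooted at $(jr)$. For each $l\neq j$, the vector (\ref{column}) lies in $\spn(e_l,e_j)$.

A deepest $l\notin\{j,r\}$ with $\delta_l\ne0$ would be pendant with neighbor $j$, which we have excluded. So only $\delta_j,\delta_r$ can be non-zero, and $\delta_rY_r-\delta_jY_j\in\spn(e_r,e_j)$. If just one of them is non-zero, that bus is pendant, which is again excluded. Hence $Y_r$ and $Y_j$ are non-zero and proportional outside $\{j,r\}$. Their entries there belong to distinct lines. By genericity, $j$ and $r$ must each have exactly one further neighbor in $\HH$, and it is the same bus. Since $N\ge4$, that bus has degree at least three, contradicting the choice of $r$.
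\end{proof}

We can now list the rank-one matrices that a competing grid could use.

\begin{theorem}\label{rankone}
Let $m\in\F^N$ be non-zero with $mm^*\in\LL$. Then $m$ is a multiple of some $e_j$, of some $Y_j$, or of
\begin{equation}
t\,Y_{jj}e_j+Y_{lj}e_l,\label{mixed}
\end{equation}
where $j$ is pendant, $l$ is its neighbor in $\HH$, and $t$ is real and non-zero.
\end{theorem}
\begin{proof}
The system $m\mu^T=\Lambda+Y\Delta\bar Y$ in the unknowns $(\mu,\Lambda,\Delta)$ has a non-zero solution. Substitute a tree rooted at $0$, and take a deepest $j$ with $(\mu_j,\lambda_j,\delta_j)\neq0$. Column $j$ reads $\mu_jm=\lambda_je_j+\delta_jY_j$. Since $e_j$ and $Y_j$ are independent, $\mu_j\ne0$. Apart from the first two cases of the theorem, we may therefore scale $m$ to $Y_j+\alpha e_j$ with $\alpha\neq0$.

It follows that $\alpha e_jY_j^*+\bar\alpha Y_je_j^T$ lies in $\LL$. Off the diagonal it equals $Y\Delta\bar Y$ for some $\Delta$, which can be taken real because the matrix is Hermitian. By Theorem \ref{linear}(c), $\delta$ is supported on the pendant buses in $\NN[j]$.

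Suppose $j$ is pendant with neighbor $l$. Then $l$ is not pendant, and entry $(j,l)$ gives $\alpha=\delta_jY_{jj}$. This is (\ref{mixed}) with $t=1+\delta_j$, or a multiple of $e_l$ if $t=0$.

Suppose $j$ is not pendant. For each neighbor $l$ of $j$ in $\HH$, entry $(j,l)$ gives $\alpha\bar Y_{jl}=\delta_lY_{jl}\bar Y_{ll}$. Thus $\alpha Y_{ll}/Y_{jl}^2$ is real. For two different neighbors $l,k$, the ratio $Y_{ll}Y_{jk}^2/(Y_{kk}Y_{jl}^2)$ is then real, contradicting (G2).
\end{proof}

\subsection{Exact Recovery}
A \emph{competitor} is any connected grid $\G'$ on the same buses, with any admittances allowed in Section \ref{sec:model}, and with injections and noise satisfying Assumptions $2$ and $3$ for the same $\W$. It need not be generic or satisfy Assumption $1$. We mark its quantities with primes.

\begin{theorem}\label{main}
Let $\G$ satisfy Assumptions $1$--$3$, where $\W$ is empty or any resolvable set of non-pendant buses. Let its admittances and injection covariances be generic, and let its noise variances be arbitrary. If a competitor with $|\E'|\le|\E|$ has the same clean entries, then $\E'=\E$ and
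\[
(Y',A',B')=(cY,|c|^2A,c^2B)
\]
for some $c\neq0$. If it has the same matrices $C$ and $P$, then also $\nu'=\nu$ and $\eta'=\eta$.
\end{theorem}
\begin{proof}
Rescale the competitor by (\ref{scale}) so that one of its admittances is $1$. This preserves (\ref{dom}). The field $\Q(y',b')$ has $|\E'|+N-1$ generators and contains the clean entries of $P$. By Theorem \ref{rank} and $|\E'|\le|\E|$, it is algebraic over the field that those entries generate. In particular, the entries of $Z'$ lie in $\F$.

Let $\LL'$ be the span of the $2N$ matrices $Z'_k{Z'_k}^*$ and $e_ke_k^T$. It is defined by linear equations over the algebraic closure of $\Q(y,\bar y,b,\bar b)$. The two models agree on the off-diagonal entries of $C$, so $\sum_ka_kZ_kZ_k^*\in\LL'$. The $a_k$ are linearly independent over that closure. Hence each $Z_kZ_k^*$ satisfies the defining equations, and $\LL\subseteq Y\LL'\bar Y$. By Theorem \ref{linear}(a), equality holds and the $2N$ generators of $\LL'$ are independent. In particular, no $Z'_k$ is a multiple of a coordinate vector.

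Put $M=YZ'$. Each column $m$ of $M$ lies in $\F^N$, satisfies $mm^*\in\LL$, and is not a multiple of any $Y_j$. By Theorem \ref{rankone}, it is a multiple of a coordinate vector or of a vector (\ref{mixed}).

We next rule out (\ref{mixed}). The clean entries of $P$ give
\[
B-MB'M^T=Y\diag(\gamma)Y,
\]
with $\gamma$ supported on $\W$. The off-diagonal entries of the left side are confined to lines at pendant buses. They therefore agree with those of $Y\Delta Y$ for some $\delta$ supported on pendant buses. Theorem \ref{linear}(b) gives $\gamma=\delta$, and the supports are disjoint, so $\gamma=0$. Thus $MB'M^T=B$, and $M^TB^{-1}M={B'}^{-1}$ is diagonal.

Suppose a column $m$ is a multiple of (\ref{mixed}). As $M$ is invertible, another column $m'$ is non-zero at $j$ or at $l$. The relation $m^TB^{-1}m'=0$ forces it to be non-zero at both. It is then a multiple of (\ref{mixed}) for the same $j,l$ and some real $t'$. The same relation now gives
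\[
\frac{b_jY_{lj}^2}{b_lY_{jj}^2}=-tt'\in\mathbb{R},
\]
contradicting (G2).

Hence $M$ has one non-zero entry in each row and column. From $Y'=M^{-1}Y$ we get $Y'_{jl}=c_jY_{\sigma(j)l}$ for a permutation $\sigma$ and non-zero numbers $c_j$. Suppose $k=\sigma(j)\neq j$. Inequality (\ref{dom}) for $Y'$ gives $|Y_{kj}|\ge|Y_{kk}|$, so $k$ is a leaf of $\G$ attached to $j$. Thus every bus moved by $\sigma$ is a leaf, including $j$. Two adjacent leaves would be disconnected from the reference, so $\sigma$ is the identity.

Symmetry of $Y'$ gives $c_j=c_l$ along each line of $\HH$, and therefore $Y'=cY$. Off-diagonal entries give the lines of $\HH$, and row sums give the lines at the reference, so $\E'=\E$. We have $B'=c^2B$ from $MB'M^T=B$, and $A'=|c|^2A$ from Theorem \ref{linear}(a). The diagonals of $C$ and $P$ then determine the noise.
\end{proof}

\textbf{Note:} If both models satisfy the hypotheses on $\G$, the comparison of line counts can be omitted, since the theorem applies to whichever has more lines.

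The theorem also yields an estimator from samples. Let ${\cal M}(\G')$ be the set of vectors of clean entries that competitors with topology $\G'$ can produce.

\begin{corollary}\label{consistent}
In the setting of Theorem \ref{main}, take $n$ i.i.d.\ measurement vectors with finite fourth moments. Select a topology $\G'$ with fewest lines among those for which ${\cal M}(\G')$ lies within distance $n^{-1/4}$ of the empirical clean entries. Almost surely, $\G'=\G$ for all large $n$.
\end{corollary}
\begin{proof}
Let $x$ be the true vector of clean entries, in real coordinates. Normalize one true admittance to $1$. By Theorem \ref{rank}, the normalized $y,b$ and their conjugates are algebraic over $\Q(x)$. By Theorem \ref{linear}(a), so is the normalized $a$. Hence $\Q(x)$ has transcendence degree $s=2|\E|+3N-2$.

Let $\G'\neq\G$ have at most $|\E|$ lines. The set ${\cal M}(\G')$ is semialgebraic over $\Q$, and its dimension is at most $s$ by (\ref{scale}). The points of its closure that lie outside it form a semialgebraic set over $\Q$ of smaller dimension \cite[Section 2.8]{bcr}. That set cannot contain a point of transcendence degree $s$. By Theorem \ref{main}, $x\notin{\cal M}(\G')$ either, so $x$ is at positive distance from ${\cal M}(\G')$. There are finitely many topologies, and the sampling error is almost surely $o(n^{-1/4})$ by the law of the iterated logarithm.
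\end{proof}

\section{Topology Learning using Noise Removal}
\label{sec:alg}
In this section all meters are isotropic, so $P=ZBZ$ and $J$ can be computed from the data. Algorithm $1$ finds the noise at inner buses from (\ref{peel}) and then treats the leaves. It subtracts the noise and applies the eigenvector method of \cite{delathauwer,eriksson}.

\begin{algorithm}
\caption{Topology Learning using Noise Removal}
\textbf{Input:} Matrices $C$ and $P$\\
\textbf{Output:} Grid $\G$ and noise variances $\nu$
\begin{algorithmic}[1]
\State Compute $J$ by bordering $P^{-1}$.
\While{some pair with $J_{ij}=0$ has exactly one unknown $\nu_k$ with non-zero coefficient in (\ref{peel})}
\State Solve (\ref{peel}) for $\nu_k$ and mark $k$ as inner.
\EndWhile
\ForAll{unmarked non-reference buses $j$}
\State Find an inner $l$, a complex $\rho$ and a real $\nu_j$ with $(C-\rho P)(e_j-e_l)=\nu_je_j-\nu_le_l$.
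\EndFor
\State Put $S=P^{-1}(C-\diag(\nu))$ and compute the eigenvectors of $S\bar S$.
\State Assign each eigenvector to the bus where its modulus is largest, preferring an unmarked bus in a tie.
\State Join each bus to the other buses in the support of its eigenvector, and to the reference if the entries have non-zero sum.
\end{algorithmic}
\end{algorithm}

\subsection{Learning Grids with Resolvable Inner Buses}
The next theorem needs neither generic admittances nor the condition at the reference.

\begin{theorem}\label{algthm}
Let $\HH$ be connected with $N\ge4$, let Assumptions $2$ and $3$ hold with $\W$ empty, and let the set of inner buses be resolvable. For all admittances, almost all injection covariances and all noise variances, Algorithm $1$ returns $\G$ and $\nu$. It uses $O(N^3)$ arithmetic operations and one eigendecomposition.
\end{theorem}
\begin{proof}
For almost all $b$, the zeros of $J$ are exactly the pairs that are not close. Two buses close to the same leaf are both equal or adjacent to its neighbor, and so are close to each other. Leaves therefore never occur in (\ref{peel}). By resolvability, the first loop marks exactly the inner buses and finds their noise variances.

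Consider a leaf $j$ and an inner bus $l$. Put $\xi=Z(e_j-e_l)$, and let $\delta$ be the trial value of $\nu_j$ minus the true one. Multiplying the equation in the second loop by $Y$ gives
\begin{equation}
a_k\bar\xi_k-\rho b_k\xi_k=\delta Y_{kj}\quad\text{for all }k.\label{leaf}
\end{equation}
If $l$ is the neighbor of $j$, then $\xi=e_j/Y_{jj}$. Equation $k=l$ forces $\delta=0$, and equation $k=j$ can be solved for $\rho$. The remaining equations hold trivially.

If $l$ is not the neighbor of $j$, then $e_j-e_l$ is not a multiple of a column of $Y$, because every column that is non-zero at $j$ is also non-zero at its neighbor. So $\xi$ has two non-zero entries, say $k$ and $k'$. A solution of (\ref{leaf}) with $\rho=0$ fixes the ratio $a_k/a_{k'}$. A solution with $\rho\ne0$ gives
\[
\frac{b_k}{b_{k'}}=\frac{\xi_{k'}(a_k\bar\xi_k-\delta Y_{kj})}{\xi_k(a_{k'}\bar\xi_{k'}-\delta Y_{k'j})},
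\]
which, for fixed $a$, traces at most a curve as $\delta$ ranges over $\mathbb{R}$. Both cases are confined to a null set of $(a,b)$ that does not depend on $\nu$. Outside this set, all of $\nu$ is found correctly.

Now $S=YB^{-1}A\bar Z$, so $S\bar S=Y\diag(a_k^2/|b_k|^2)Y^{-1}$. For almost all $(a,b)$ the eigenvalues are distinct, and the eigenvectors are the columns $Y_k$ up to scale. By (\ref{dom}), they are assigned to the correct buses.

For the cost, keep a count of the unknowns in (\ref{peel}) for each pair. Each of the at most $N$ updates takes $O(N^2)$ operations. The second loop solves at most $N^2$ systems, each with $O(N)$ equations in three real unknowns.
\end{proof}

\subsection{Learning Radial Grids and Grids with Long Cycles}
Resolvability is automatic for radial and weakly meshed grids.

\begin{corollary}
Let $\HH$ be connected. If $\G$ has at least three inner buses and no cycle of length less than nine, then its inner buses are resolvable.
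\end{corollary}
\begin{proof}
First list the inner buses $k$ that have two inner neighbors $l,l'$. Extend to a path $i-l-k-l'-j$. By the cycle condition, $i,j$ are not close and $k$ is the only bus close to both.

The inner buses induce a connected graph on at least three vertices. So each remaining inner bus $k$ has a neighbor $l$ that is already listed. Extend to a path $i-k-l-j$. Again $i,j$ are not close, and only $k$ and $l$ are close to both.
\end{proof}

\section{Examples}
\label{sec:examples}
\textbf{The IEEE $14$-bus topology}: We use the standard numbering, in which bus $1$ is the reference. The graph has five triangles. The neighbors of the reference are $2$ and $5$, and bus $6$ lies in $\NN[5]$ but not in $\NN[2]$, so Assumption $1$ holds. Bus $8$ is the only leaf and the only pendant bus. The other buses are resolvable in the following order.
\begin{center}
\begin{tabular}{c|c|l}
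Bus & Witness & Buses close to both\\\hline
5 & 3, 12 & 5\\
4 & 6, 8 & 4\\
9 & 8, 11 & 9\\
7 & 3, 8 & 4, 7, 9\\
6 & 2, 12 & 5, 6\\
2 & 3, 6 & 2, 4, 5\\
10 & 7, 11 & 5, 9, 10\\
14 & 7, 12 & 5, 14\\
11 & 10, 12 & 6, 11, 14\\
13 & 9, 12 & 5, 11, 13, 14\\
12 & 11, 14 & 6, 9, 10, 12, 13\\
3 & 1, 7 & 2, 3, 4, 5
\end{tabular}
\end{center}
The last column lists non-reference buses only. Theorem \ref{algthm} therefore applies to this topology. Theorem \ref{main} applies with arbitrary error covariances at every meter except that of bus $8$.

\textbf{Exceptional parameters}: The last theorem shows that genericity cannot be dropped from Theorem \ref{main}, even within the class of grids treated in \cite{source}.

\begin{theorem}\label{limit}
Let $N=4$ and fix any positive isotropic noise variances. There is a grid without triangles, satisfying Assumptions $1$--$3$ with this noise, whose matrices $C$ and $P$ are also produced by a radial competitor with fewer lines.
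\end{theorem}
\begin{proof}
Take $B=0$, so that $P=0$, and purely reactive lines. On the path $0-1-2-3-4$, let the line from $k-1$ to $k$ have reactance $x_k$, with $x_1=x_4=1$. Put $t_k=\sum_{l\ge k}a_l$. For $i\ne j$, $C_{ij}=\sum_{k\le i,\,l\le j}x_kx_lt_{\max(k,l)}$. Hence
\begin{align*}
C_{14}-C_{13}&=t_4,\\
C_{24}-C_{23}&=(1+x_2)t_4,\\
C_{13}-C_{12}&=x_3t_3,\\
C_{34}-C_{24}&=(1+x_2+x_3)x_3t_3+x_3t_4,\\
C_{23}-C_{13}&=x_2\big((1+x_2)t_2+x_3t_3\big),\\
C_{12}&=t_1+x_2t_2 .
\end{align*}
These equations can be solved in turn, and continuously, for $t_4$, $x_2$, $x_3t_3$, $x_3$, $t_2$ and $t_1$. So every small perturbation of the six off-diagonal entries is again produced by the path, with nearby positive parameters.

Start from $x_k=a_k=1$ and add the line $(1\,4)$ with a small susceptance. The new grid has a single cycle, of length four, and its off-diagonal entries are such a perturbation. The noise-free diagonal of the matching path differs only slightly from that of the new grid. A small change in the positive noise variances absorbs the difference.
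\end{proof}

The same computation applies to phase angles in the DC power flow model of \cite{source}, where it covers an open set of parameters. Theorem \ref{main} therefore has no counterpart for that model.

\section{Conclusion}
\label{sec:conclusion}
Under the LC-PF model, neither triangles nor large unknown meter noise prevent exact topology recovery from voltage covariances. For generic parameters, the true grid is the unique fit with fewest lines, and the data also determine the noise and the relative admittances. When the inner buses are resolvable, isotropic noise can be removed by solving linear equations. The guarantees are asymptotic, and we have not bounded the number of samples required. Such bounds remain open, as do a polynomial-time algorithm for all topologies and the case of anisotropic noise at every bus.

\begin{thebibliography}{99}
\bibitem{bolognani} S.~Bolognani, N.~Bof, D.~Michelotti, R.~Muraro, and L.~Schenato, ``Identification of power distribution network topology via voltage correlation analysis,'' in \emph{Proc. IEEE CDC}, 2013.
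\bibitem{source} D.~Deka, S.~Talukdar, M.~Chertkov, and M.~Salapaka, ``Topology estimation in bulk power grids: Guarantees on exact recovery,'' arXiv:1707.01596, 2017.
\bibitem{journal} D.~Deka, S.~Talukdar, M.~Chertkov, and M.~Salapaka, ``Graphical models in meshed distribution grids: Topology estimation, change detection and limitations,'' \emph{IEEE Trans. Smart Grid}, 2020; arXiv:1905.06550.
\bibitem{under} D.~Deka, H.~Doddi, S.~Misra, and M.~Salapaka, ``Tractable learning in under-excited power grids,'' arXiv:2005.01818, 2020.
\bibitem{rayas} A.~Rayas, R.~Anguluri, and G.~Dasarathy, ``Learning the structure of large networked systems obeying conservation laws,'' arXiv:2206.07083, 2022.
\bibitem{brouillon} J.-S.~Brouillon, E.~Fabbiani, P.~Nahata, K.~Moffat, F.~D\"orfler, and G.~Ferrari-Trecate, ``Bayesian error-in-variables models for the identification of power networks,'' arXiv:2107.04480, 2021.
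\bibitem{rin} N.~Rin, I.~Shames, I.~Petersen, and E.~Ratnam, ``Data requirements for electric grid topology and admittance estimation,'' arXiv:2605.00404, 2026.
\bibitem{tutorial} D.~Deka, V.~Kekatos, and G.~Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837, 2022.
\bibitem{katiyar} A.~Katiyar, J.~Hoffmann, and C.~Caramanis, ``Robust estimation of tree structured Gaussian graphical models,'' in \emph{Proc. ICML}, 2019.
\bibitem{zahin} A.~Zahin, R.~Anguluri, L.~Sankar, O.~Kosut, and G.~Dasarathy, ``Robust model selection of Gaussian graphical models,'' arXiv:2211.05690.
\bibitem{bekker} P.~A.~Bekker and J.~M.~F.~ten Berge, ``Generic global identification in factor analysis,'' \emph{Linear Algebra Appl.}, vol.~264, 1997.
\bibitem{schreier} P.~J.~Schreier and L.~L.~Scharf, \emph{Statistical Signal Processing of Complex-Valued Data}. Cambridge University Press, 2010.
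\bibitem{delathauwer} L.~De Lathauwer and B.~De Moor, ``On the blind separation of non-circular sources,'' in \emph{Proc. EUSIPCO}, 2002.
\bibitem{eriksson} J.~Eriksson and V.~Koivunen, ``Complex random vectors and ICA models: Identifiability, uniqueness, and separability,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{connelly} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, 2005.
\bibitem{gortler} S.~J.~Gortler, L.~Theran, and D.~P.~Thurston, ``Generic unlabeled global rigidity,'' \emph{Forum Math. Sigma}, vol.~7, 2019.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}
\end{document}
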